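# The Price of Adaptive Step Sizes: Nearly Tight Gradient Generalization Bounds for Full-Batch RMSprop on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Adaptive Gradient Descent (SAGD) adds Laplace noise to RMSprop so that a training set can be reused. After $T$ full passes over $n$ samples in dimension $d$, its gradients are guaranteed to be within $\tilde O(\sqrt d\,T^{1/4}/\sqrt n)$ of the population gradients. We determine how far this guarantee can be improved, uniformly in the dimension, when every loss is convex, smooth and Lipschitz and the hyperparameters are fixed in SAGD's step-size range. For all $T\le n$, up to logarithmic factors, the answer is

$$\min\{1,\;T^{1/4}(n^{-1/2}+T/n)\}.$$

RMSprop attains this accuracy without noise, and no noise level does better. The lower bound holds in polynomial dimension for $\ell_2$-bounded gradients, and in exponential dimension under SAGD's $\ell_1$ bound. Plain gradient descent has error $\tilde O(n^{-1/2}+T/n)$ on the same losses, so the extra factor $T^{1/4}$ is caused by the adaptive step size.

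## 1 Introduction

A learner observes i.i.d. samples $S=(z_1,\dots,z_n)$ from an unknown distribution $\mathcal P$ and wishes to solve

$$\min_{w\in\mathbb R^d} f(w),\qquad f(w)=\mathbb E_{z\sim\mathcal P}[\ell(w,z)]. \tag{1}$$

A full-batch method replaces $f$ by the empirical loss $\hat f(w)=\frac1n\sum_j\ell(w,z_j)$. Its iterates then depend on $S$, and the empirical gradient at an iterate may be a poor estimate of the population gradient.

The authors of [1] proposed SAGD to control this effect for adaptive gradient methods. Its basic version, SAGD with DPG-Lap, runs RMSprop on empirical gradients perturbed by Laplace noise of scale $\sigma$. Theorem 1 of [1] bounds the gradient error by $\tilde O(\sqrt d\sigma)$ for about $n^2\sigma^4$ iterations. The best choice of $\sigma$ thus gives error $\tilde O(\sqrt d\,T^{1/4}/\sqrt n)$. The convergence results of [1] rest on this bound, and improving their dependence on $d$ is left there as future work.

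Smooth convex losses are a natural place to look for an improvement. On them, gradient descent is stable without any noise [2]. Moreover, the step-size condition of [1] keeps every coordinate step size of RMSprop below $1/(2L)$. One might therefore expect both $\sqrt d$ and $T^{1/4}$ to disappear. We show that $T^{1/4}$ stays, and that $\sqrt d$ can be deleted only up to about $\sqrt n$ iterations.

Let

$$\mathcal R(n,T)=\min\Big\{1,\;T^{1/4}\Big(\frac1{\sqrt n}+\frac Tn\Big)\Big\}.$$

For smooth convex Lipschitz losses, $T\le n$, and fixed hyperparameters in the range of [1], we prove the following.

- **A lower bound for every noise level.** On one instance, SAGD has expected gradient error $\tilde\Omega(\mathcal R(n,T))$ for all $\sigma\ge0$. At the horizon $T\approx n^{2/3}$ used in [1], this is $n^{-1/6}$. Deleting $\sqrt d$ from the guarantee would give $n^{-1/3}$.
- **A matching upper bound.** With $\sigma=0$, the error is $\tilde O(\mathcal R(n,T))$ with high probability, in every dimension. This holds although changing one sample can move the iterate by $\tilde\Omega(1)$ after polylogarithmically many steps.
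- **A separation from gradient descent.** After $\tilde O(n^{4/5})$ passes, the population loss of RMSprop can exceed its training loss by $\Omega(1/\ln n)$. For gradient descent the expected difference is still $\tilde O(n^{-1/5})$.

Section 2 reviews earlier work and fixes the setting. Section 3 states the results and the lemmas behind them. Section 4 concludes, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Related Work

**Generalization of Gradient Methods:** Wilson et al. [3] gave a least-squares problem on which adaptive methods, run without a stabilizing constant, generalize worse than gradient descent. Nguyen et al. [4] studied the stability of adaptive methods. On smooth convex losses, gradient descent is $O(T/n)$-stable [2]. In contrast, Attia and Koren [5] proved exponential instability for Nesterov's method, and Vansover-Hager et al. [6] proved exponential sensitivity to initialization for mirror descent. These are the closest precedents for our amplifier. Sensitivity alone does not determine how much an algorithm overfits, which is the quantity we bound from both sides.

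For nonsmooth convex losses, gradient descent itself overfits [7]. From that literature we borrow the ideas of storing the sample in the iterate [8] and of using exponentially many well-separated directions [9]. We construct losses by smooth convex interpolation [10].

**Adaptive Data Analysis:** Dwork et al. [11] showed that either differential privacy or a short transcript permits data reuse. Livni [12] proved lower bounds for answering gradient queries. They concern arbitrary analysts and, under restrictions on the oracle, gradient descent on losses that need not be smooth. Our upper bound combines a transcript argument with the multiplicative-weights idea of Hardt and Rothblum [13] and a recursive partition of the sample as in Bousquet et al. [14]. One of its potentials comes from dual space preconditioning [15].

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $x^i$ for the $i$-th coordinate of $x$. Let $g_t=\nabla f(w_t)$ and $\hat g_t=\nabla\hat f(w_t)$. Throughout, SAGD means the following full-batch method, with operations taken coordinatewise.

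> **Algorithm 1** SAGD with DPG-Lap [1]
>
> Start from $w_1=0$ and $v_0=0$. For $t=1,\dots,T$:
> 1. Set $\tilde g_t=\hat g_t+b_t$, where $b_t$ has independent $\mathrm{Lap}(\sigma)$ coordinates.
> 2. Set $v_t=\beta v_{t-1}+(1-\beta)\tilde g_t^2$.
> 3. Set $w_{t+1}=w_t-\eta\,\tilde g_t/(\sqrt{v_t}+\nu)$.

The case $\sigma=0$ is RMSprop. We study

$$\mathrm{err}_T=\max_{t\le T}\|\tilde g_t-g_t\|.$$

**Definition 1.** A loss is *admissible* if every $\ell(\cdot,z)$ is convex, has $L$-Lipschitz gradient, and satisfies $\|\nabla\ell(w,z)\|\le G$ for all $w$.

We fix $L,G,\eta,\nu>0$ and $\beta\in[0,1)$ with $\eta\le\nu/(2L)$, the step-size condition of [1]. Positive constants $c,C$ depend only on these five numbers and may change from line to line. We assume $n\ge2$ and $1\le T\le n$. A tilde hides powers of $\ln n$.

Replacing $\ell(w,z)$ by $\ell(\eta w,z)/(\eta\nu)$ and rescaling the noise, we may and do assume

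$$\eta=\nu=1,\qquad L\le1/2.$$

## 3 Gradient Accuracy of SAGD on Convex Losses

Both bounds reflect one fact. In $T$ steps, the adaptive step size can amplify about $\sqrt T$ bits of information about the sample to a visible scale. Section 3.1 exploits these bits, and Section 3.2 shows that about this many bits account for all of the instability.

### 3.1 Lower Bound

For a sample from $[D]=\{1,\dots,D\}$, let $h\in\mathbb Z_{\ge0}^D$ be its histogram. The first lemma lets RMSprop carry an arbitrary message about $h$.

**Lemma 1.** *Let $n$ be sufficiently large, $D\le2n$, $K=\lfloor\sqrt T/\ln^2n\rfloor\ge16$ and $k=\lfloor K/8\rfloor$. Assign to every histogram a message $J(h)\in[2^k]$ and a set $Y(h)\subseteq[D]$. Suppose that, for some $s\in(0,1]$,*

$$Y(h)\ne Y(h')\quad\Longrightarrow\quad J(h)\ne J(h')\ \text{ or }\ \tfrac Tn\|h-h'\|\ge s. \tag{2}$$

*Then there are an admissible loss that is bounded below, a coordinate labelled $0$, and a number $\kappa\ge cs/\sqrt{\ln n}$, such that on every sample RMSprop satisfies*

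$$\partial_0\ell(w_T,z)=\kappa\,\mathbb 1\{z\in Y(h)\}\qquad\text{for all }z\in[D].$$

*The dimension can be taken to be $O(n)$. In dimension $2^{O(n)}$, one can also require $\|\nabla\ell\|_1\le G$.*

The second alternative in (2) is ordinary memorization, in which each sample moves one coordinate by about $T/n$. The first is specific to adaptive steps. We rotate a tiny signal in a plane while modulating the step sizes of the two axes in phase with the rotation, as in a parametric amplifier. A convex loss can run $K$ such amplifiers at once.

**Theorem 1.** *For all $n\ge2$ and $T\le n$, there are a distribution and an admissible loss, bounded below, such that for every $\sigma\ge0$,*

$$\mathbb E\,\mathrm{err}_T\ge \frac{c\,\mathcal R(n,T)}{\ln^2n}.$$

*The dimension can be taken polynomial in $n$, and $O(n)$ if only $\sigma=0$ is considered. In dimension $2^{O(n)}$, one can also require $\|\nabla\ell\|_1\le G$, as assumed in [1].*

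The two terms of $\mathcal R$ use different messages. For $T^{1/4}/\sqrt n$, the message lists the over-represented points of a small domain. For $T^{5/4}/n$, it is a checksum that separates nearby histograms, so that memorization only has to separate distant ones. Noise is handled by a simple dichotomy: either it is too small to disturb the construction, or its own norm is large in high dimension.

The same construction separates the training and population losses.

**Corollary 1.** *For sufficiently large $n$ and $T=\lceil n^{4/5}\ln^2n\rceil$, there is an admissible instance of dimension $O(n)$ on which RMSprop has $f(w_T)-\hat f(w_T)\ge c/\ln n$ for every sample.*

For gradient descent with step size $\eta/\nu$, the stability argument of [2] bounds the expectation of this difference by $O(T/n)=\tilde O(n^{-1/5})$.

### 3.2 Upper Bound

We first show that convexity limits how much the gradients, and hence the step sizes, can vary.

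**Lemma 2.** *Consider RMSprop on an admissible loss and any sample. For every $a>0$ there are $r_0=0$ and $r_1,\dots,r_T\in[-G,G]^d$ with*

$$\|r_t-\hat g_t\|_\infty\le a,\qquad \sum_{t=1}^T\|r_t-r_{t-1}\|_1\le \frac{C\ln^2n}{a}.$$

Deviations of size $a=T^{-1/2}$ turn out to be harmless. The remaining variation is $\tilde O(\sqrt T)$, and an observer who lacks part of the sample can offset it with $\tilde O(\sqrt T)$ short corrections.

**Lemma 3.** *Consider RMSprop on an admissible loss, with $n$ sufficiently large. Let $I\subseteq[n]$ have size $j\ge1$, and suppose that $\rho_j:=T\sqrt{j\ln n}/n\le c_1$ for a suitable constant $c_1$. There is a set $\mathcal N_I\subset\mathbb R^d$, determined by the samples outside $I$ and by independent randomness, with*

$$\ln|\mathcal N_I|\le B:=C\sqrt T\ln^3n.$$

*With probability at least $1-2n^{-5}$, each of $w_1,\dots,w_T$ lies within $C\rho_j$ of $\mathcal N_I$.*

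Applying Lemma 3 to blocks of all sizes gives the upper bound.

**Theorem 2.** *For every dimension, distribution and admissible loss, and all $T\le n$, RMSprop satisfies*

$$\mathrm{err}_T\le C\,\mathcal R(n,T)\ln^3n$$

*with probability at least $1-1/n$. For gradient descent with step size $\eta/\nu$, the same holds with the bound $C(n^{-1/2}+T/n)\ln^2n$.*

Without noise, $\mathrm{err}_T\le2G$, so these bounds also hold in expectation. Theorems 1 and 2 therefore match up to logarithmic factors for all $T\le n$.

## 4 Conclusion

For smooth convex Lipschitz losses and fixed hyperparameters with $\eta\le\nu/(2L)$, the best dimension-free gradient accuracy of full-batch SAGD is $\tilde\Theta(\mathcal R(n,T))$, and it is attained without noise.

Our lower bound concerns gradient accuracy and the generalization gap. It does not bound the stationarity rate of [1] from below, since the loss in our construction decreases by order $T$ along the run. We have not treated the sparse-vector or mini-batch variants, nor optimized the dependence on $G/\nu$ and $\beta$. The rate for $\ell_1$-bounded gradients in polynomial dimension also remains open.

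## A PERTURBATION ANALYSIS OF RMSPROP

Gradient sequences are set to zero at times $t\le0$. The *history* of a scalar sequence is $[x]_t=(x_t,x_{t-1},\dots)$. We give histories the inner product

$$\langle X,X'\rangle=(1-\beta)\sum_{j\ge0}\beta^jX_jX'_j,$$

so the constant history $\mathbf 1$ has norm one. For $\beta=0$, only $X_0$ is retained. Vector sequences are treated coordinatewise, with $\|[x]_t\|^2=\sum_i\|[x^i]_t\|^2$.

Algorithm 1 becomes

$$w_{t+1}=w_t-\Psi([\tilde g]_t),\qquad \Psi(X)=\frac{X_0}{1+\|X\|}.$$

The function $\Psi$ is continuously differentiable. Since $|X_0|\le\|X\|/\sqrt{1-\beta}$, its second derivative is uniformly bounded on $X\ne0$. Hence $\Psi'$ is $C$-Lipschitz. At a constant history,

$$\Psi'(r\mathbf 1)X=\gamma_rX_0-\gamma_r(1-\gamma_r)\langle\mathbf 1,X\rangle,\qquad \gamma_r=\frac1{1+|r|}. \tag{3}$$

Because $L\le1/2$, co-coercivity gives

$$\langle\nabla\hat f(w)-\nabla\hat f(w'),w-w'\rangle\ge2\|\nabla\hat f(w)-\nabla\hat f(w')\|^2. \tag{4}$$

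In this appendix, $w_t$ is the noise-free run, continued for all $t\ge1$.

### A.1 Proof of Lemma 2

**Consecutive gradients.** Let $\Delta_t=\hat g_{t+1}-\hat g_t$ and $H_t=\mathrm{diag}(1/(1+\sqrt{v_t}))$. By (4), $\langle\Delta_t,H_t\hat g_t\rangle\le-2\|\Delta_t\|^2$. Since $H_t\preceq I$,

$$\langle\hat g_{t+1},H_t\hat g_{t+1}\rangle\le\langle\hat g_t,H_t\hat g_t\rangle-3\|\Delta_t\|^2.$$

Put $\Phi(v)=\int_0^v(1+\sqrt x)^{-1}dx$ and $W(u,v)=\Phi(v)+\Phi'(v)(u-v)$. As $\Phi$ is concave, $W(u,v)\ge\Phi(u)\ge0$, and $W(u,v)$ does not increase when $v$ moves toward $u$.

Now $v_{t+1}^i$ lies between $v_t^i$ and $(\hat g^i_{t+1})^2$. Therefore $W_t=\sum_iW((\hat g_t^i)^2,v_t^i)$ satisfies $W_{t+1}\le W_t-3\|\Delta_t\|^2$. Also $W_1\le G^2$, so $\sum_{t\in\mathbb Z}\|\Delta_t\|^2\le C$.

Define

$$\pi_t^2=\|\hat g_t-\hat g_{t-1}\|^2+\sum_i\|[\hat g^i]_t-\hat g_t^i\mathbf 1\|^2.$$

Cauchy–Schwarz gives $\sum_t\|\hat g_t-\hat g_{t-j}\|^2\le Cj^2$. Summing against $\beta^j$ yields

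$$\sum_t\pi_t^2\le C. \tag{5}$$

**Distant gradients.** We next show that, for all $m\ge1$,

$$R(m):=\sum_{t\in\mathbb Z}\|\hat g_{t+m}-\hat g_t\|^2\le Cm. \tag{6}$$

Let $p_u=w_u-w_{u+1}$. For $t\ge1$, convexity gives

$$\langle\hat g_t,w_{t+m}-w_t\rangle\le\hat f(w_{t+m})-\hat f(w_t)\le-\sum_{u=t}^{t+m-1}\langle\hat g_{u+1},p_u\rangle.$$

Thus $\sum_{u=t}^{t+m-1}\langle p_u,\hat g_t-\hat g_{u+1}\rangle\ge0$.

On the ball of radius $G$, the function $\mathcal K(g)=\sum_i(|g^i|-\ln(1+|g^i|))$ takes values in $[0,G^2/2]$ and is $(1+G)^{-2}$-strongly convex. Its gradient is $g/(1+|g|)$, so $\|\nabla\mathcal K(\hat g_{u+1})-p_u\|\le\pi_u+\pi_{u+1}$. By Young's inequality,

$$\mathcal K(\hat g_t)-\mathcal K(\hat g_{u+1})\ge\langle p_u,\hat g_t-\hat g_{u+1}\rangle+c\|\hat g_t-\hat g_{u+1}\|^2-C(\pi_u^2+\pi_{u+1}^2).$$

Sum over $t\le u<t+m$, and then over $t$ from $1$ to an arbitrary limit. The left side telescopes to at most $Cm^2$. By (5), the last terms total at most $Cm$. Times $t\le0$ contribute at most $jG^2$ to $R(j)$. Hence $\sum_{j\le m}R(j)\le Cm^2$. Averaging the inequality $R(m)\le2R(j)+2R(m-j)$ over $j\in[m]$ proves (6).

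**The sequence $r_t$.** Set $r_t^i=\hat g_t^i$ if $|\hat g_t^i-r_{t-1}^i|>a$, and $r_t^i=r_{t-1}^i$ otherwise. Every jump exceeds $a$, so the total $\ell_1$ variation is at most $1/a$ times the sum of the squared jumps.

The jumps of $r^i$ are increments of $\hat g^i$ over non-overlapping subintervals of $[0,T]$. We bound them by the Rademacher–Menshov decomposition. Let $q=\lceil\log_2T\rceil$, and fix an offset $o\in\{0,\dots,2^q-1\}$. Each subinterval splits into at most $2(q+1)$ intervals $[o+l2^j,o+(l+1)2^j]$ with $j\le q$. The squared jumps of all coordinates therefore sum to at most

$$2(q+1)\sum_{j=0}^q\sum_{l\in\mathbb Z}\|\hat g_{o+(l+1)2^j}-\hat g_{o+l2^j}\|^2.$$

Averaged over $o$, the inner sum equals $2^{-j}R(2^j)\le C$. The total is at most $C\ln^2n$. ∎

### A.2 An Energy Inequality

A *companion run* starts at $w_1'=0$, uses vectors $g_t'=\nabla\hat f(w_t')+e_t$, and sets $w'_{t+1}=w'_t-\Psi([g']_t)$. Each step may be followed by shifts, defined below. Put

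$$x_t=w_t-w_t',\qquad\delta_t=\hat g_t-g_t',\qquad y_t^i=\langle\mathbf 1,[\delta^i]_t\rangle.$$

Fix $a\le1$, and let the *references* $r_0=0$ and $r_t\in[-G,G]^d$ satisfy

$$|r_t^i-\hat g_t^i|\le a+|\delta_t^i|. \tag{7}$$

With $\lambda_r=\gamma_r(1-\gamma_r)/(1-\beta)$, define

$$\mathcal E_r(x,y)=\frac{(x+\beta\lambda_ry)^2}{\gamma_r^2}+\frac{\lambda_ry^2}{1-\beta},\qquad E_t=\sum_i\mathcal E_{r_{t-1}^i}(x_t^i,y_{t-1}^i)+\frac{\|[\delta]_{t-1}\|^2}{1-\beta}.$$

Then $E_1=0$, and $E_t$ is within constant factors of $\|x_t\|^2+\|[\delta]_{t-1}\|^2$.

Let $\xi_{t+1}^i=x_{t+1}^i+\beta\lambda_{r_{t-1}^i}y_t^i$. A *shift* of size $\varrho$ chooses a coordinate with $|\xi_{t+1}^i|>\varrho$ and changes that coordinate of $w'_{t+1}$ by $\pm\varrho$, so as to reduce $|\xi^i_{t+1}|$.

**Lemma 4.** *Suppose that $Z_t^2:=E_t+\|e_t\|^2$ is at most a sufficiently small constant, and that $N_t$ shifts follow step $t$. After these shifts, $\|\xi_{t+1}\|\le CZ_t$ and*

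$$E_{t+1}+\varrho^2N_t\le\Big(1+C\big(a^2+\pi_t^2+\tfrac1T\big)\Big)E_t+CT\|e_t\|^2+C\sum_i|r_t^i-r_{t-1}^i|(\xi_{t+1}^i)^2.$$

**Proof.** Let $\mathcal D^2=\|\delta_t\|^2+\|[\delta]_{t-1}\|^2$ and $\Theta=a+\pi_t+\mathcal D$. Smoothness gives $\mathcal D\le CZ_t$, and hence $\Theta\le C$. We account for the change in energy in four parts.

*The linearized step.* Keep the reference $r_{t-1}$ fixed and use (3). In one coordinate, the update is

$$y^+=\beta y+(1-\beta)\delta,\qquad x^+=x-\gamma_r\delta+(1-\beta)\lambda_ry^+.$$

It gives $x^++\beta\lambda_ry^+=x+\beta\lambda_ry-\gamma_r^2\delta$. Expanding,

$$\mathcal E_r(x^+,y^+)-\mathcal E_r(x,y)=-2x\delta+\gamma_r\delta^2-(1+\beta)\lambda_ry^2.$$

The last term of $E_t$ changes by $\|\delta_t\|^2-\|[\delta]_{t-1}\|^2$. By (4),

$$\langle x_t,\delta_t+e_t\rangle\ge2\|\delta_t+e_t\|^2\ge\tfrac32\|\delta_t\|^2-6\|e_t\|^2.$$

The total change is therefore at most $-\mathcal D^2+12\|e_t\|^2+2\|x_t\|\|e_t\|$.

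*The nonlinear remainder.* By (7), both histories in coordinate $i$ are within $C\Theta$ of $r_{t-1}^i\mathbf 1$. As $\Psi'$ is Lipschitz, the true $x_{t+1}$ differs from its linearization by at most $C\Theta\mathcal D$ in norm. Thus $\|\xi_{t+1}\|\le CZ_t$, and the energy changes by a further amount of at most $C\Theta\mathcal DZ_t$.

*The shifts.* Each shift decreases $\|\xi_{t+1}\|^2$, and hence the energy, by at least $\varrho^2$.

*The new reference.* The coefficients of $\mathcal E_r$ are Lipschitz in $r\in[-G,G]$. Replacing $r_{t-1}$ by $r_t$ therefore costs at most

$$C\sum_i|r_t^i-r_{t-1}^i|\big((\xi_{t+1}^i)^2+(y_t^i)^2\big).$$

Here $\|r_t-r_{t-1}\|_\infty\le C\Theta$ and $\|y_t\|\le\mathcal D$, so the terms in $y_t$ contribute at most $C\Theta\mathcal DZ_t$.

For small $Z_t$, Young's inequality gives $C\Theta\mathcal DZ_t\le\mathcal D^2+C'(a^2+\pi_t^2)Z_t^2$. Also $2\|x_t\|\|e_t\|\le CE_t/T+T\|e_t\|^2$. Adding the four parts proves the lemma. ∎

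## B LOWER BOUND ANALYSIS

### B.1 Interpolation

For two triples $(w,g,F)$ and $(w',g',F')$, each consisting of a point, a gradient and a value, define

$$Q=F'-F-\langle g,w'-w\rangle-\frac1{2L}\|g'-g\|^2.$$

The following is the criterion of [10], with control of the range of the gradient.

**Lemma 5.** *Suppose that $Q\ge0$ for all ordered pairs in a finite family $(w_j,g_j,F_j)$. Then some convex $L$-smooth function has these values and gradients, is bounded below, and has all its gradients in the convex hull of $0$ and the $g_j$.*

**Proof.** Let $\Lambda$ be the maximum of the affine functions $F_j+\|g_j\|^2/(2L)+\langle g_j,w-w_j\rangle$ and a sufficiently negative constant. At $x_i=w_i-g_i/L$, piece $i$ exceeds piece $j$ by the value of $Q$ for the pair $(j,i)$. Hence $g_i\in\partial\Lambda(x_i)$.

The Moreau envelope $\min_x\{\Lambda(x)+\frac L2\|w-x\|^2\}$ therefore has value $F_i$ and gradient $g_i$ at $w_i$. It is convex, $L$-smooth and bounded below, and its gradients are subgradients of $\Lambda$. ∎

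### B.2 The Amplifier

Assume the hypotheses of Lemma 1. Let $\varepsilon\in(0,1)$ be a small constant, chosen at the end of Section B.3. Until then, no other constant depends on it. Set

$$\omega=\sqrt{\frac{3\ln n}T},\qquad A=2+\frac1L,\qquad M=A+\frac12,\qquad \zeta_*=\frac{\varepsilon}{\omega\sqrt{KT}},\qquad\delta=\frac{\zeta_*}{n^3}.$$

Since $T\ge\ln^4n$, the quantities $\omega$, $\zeta_*$, $K\omega$ and $KT\omega^3$ are $o(1)$ as $n\to\infty$, uniformly in $T$. Also $\delta\le\omega\zeta_*$ and $\delta e^{\omega^2T}=\zeta_*$.

The amplifier has two pairs of coordinates. Pair $l\in\{1,2\}$ receives gradients $P_t^l\pm q_t^l$. We call $P$ the *pump* and $q$ the *signal*. Write the resulting RMSprop positions as $X_t^l\pm\zeta_t^l$, so that

$$\zeta^l_{t+1}=\zeta^l_t-\tfrac12\big(\Psi([P^l+q^l]_t)-\Psi([P^l-q^l]_t)\big). \tag{8}$$

Use complex notation: $q_t=q_t^1+\mathrm iq_t^2$ and $\zeta_t=\zeta_t^1+\mathrm i\zeta_t^2=|\zeta_t|e^{\mathrm i\theta_t}$, with $\theta_1=\theta_2=0$. Define the gradients recursively by

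$$q_1=0,\qquad q_2=-\delta,\qquad q_t=(A\omega^2-\mathrm i\omega)\zeta_t\quad(t\ge3),$$

$$P_t^1=M\omega(1+\sin2\theta_t),\qquad P_t^2=M\omega(1-\sin2\theta_t).$$

**Lemma 6.** *For sufficiently large $n$ and $3\le t\le T$,*

$$\tfrac12\delta e^{\omega^2t}\le|\zeta_t|\le2\delta e^{\omega^2t}. \tag{9}$$

*Throughout the run,*

$$|q_t|,\,|\zeta_{t+1}-\zeta_t|\le C\omega\zeta_*,\qquad \|P_t\|,\,\|X_{t+1}-X_t\|\le C\omega,\qquad\|P_{t+1}-P_t\|\le C\omega^2.$$

**Proof.** Linearizing (8) at the zero history gives

$$\zeta_{t+1}=\zeta_t-q_t+O\big((\|[P]_t\|+\|[q]_t\|)\|[q]_t\|\big). \tag{10}$$

In particular, $\zeta_3=\delta(1+O(\omega))$. It is real, because the second pair has received no signal. So (9) holds at $t=3$.

Suppose that (9) holds through time $t$, and put $\beta_t=\beta^{(t-2)/2}$. Then $\delta\le2|\zeta_t|$, and $|\zeta_j|\le4|\zeta_t|$ for $j\le t$. Consequently,

$$\|[q]_t\|\le C(\omega|\zeta_t|+\delta\beta_t)\le C\min\{\omega,|\zeta_t|\}.$$

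By (10), $|\zeta_{t+1}/\zeta_t-1|\le C\omega$. The same holds, with the same constant, at all times from $3$ to $t$. Thus consecutive pumps differ by $O(\omega^2)$, and consecutive signals from time $3$ on differ by $O(\omega^2|\zeta_t|)$. Summing against the geometric weights gives

$$\|[P^l]_t-P_t^l\mathbf 1\|\le C\omega(\omega+\beta_t),\qquad\|[q^l]_t-q_t^l\mathbf 1\|\le C|\zeta_t|(\omega^2+\beta_t).$$

Now linearize (8) at $P_t^l\mathbf 1$. By (3), the decrement of $\zeta^l$ is $(1-2P_t^l)q_t^l$, with an error of order

$$\omega^2|q_t|+\omega\|[q^l]_t-q_t^l\mathbf 1\|+\big(\|[P^l]_t-P_t^l\mathbf 1\|+\|[q]_t\|\big)\|[q]_t\|.$$

This is $O(\iota_t|\zeta_t|)$, where $\iota_t=\omega^3+\omega^2|\zeta_t|+\omega\beta_t$. Since $P_t^1q_t^1+\mathrm iP_t^2q_t^2=M\omega(q_t+\bar q_t\sin2\theta_t)$, we obtain

$$\frac{\zeta_{t+1}}{\zeta_t}=1+\mathrm i\omega-A\omega^2+2\mathrm iM\omega^2\big(e^{-2\mathrm i\theta_t}\sin2\theta_t-1\big)+O(\iota_t).$$

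Taking logarithms and using $M=A+\frac12$,

$$\ln\frac{|\zeta_{t+1}|}{|\zeta_t|}=\omega^2(1-M\cos4\theta_t)+O(\iota_t),\qquad\theta_{t+1}-\theta_t=\omega+O(\omega^2+\iota_t).$$

The second relation gives

$$\omega^2\cos4\theta_t=\frac\omega4(\sin4\theta_{t+1}-\sin4\theta_t)+O(\iota_t),$$

whose main term telescopes. By the induction hypothesis, $\sum_{j=3}^t\iota_j\le C(T\omega^3+\zeta_*+\omega)=o(1)$. Therefore

$$\ln|\zeta_{t+1}|=\ln\delta+\omega^2(t+1)+o(1),$$

which completes the induction. The remaining bounds follow from the estimates above and from $|\Psi(X)|\le|X_0|$. ∎

### B.3 Proof of Lemma 1

For every $z\in[D]$, we prescribe a triple for $\ell(\cdot,z)$ at each index $(t,h)$. The points do not depend on $z$. They are the points that RMSprop generates from $0$ when it receives the prescribed gradients, averaged according to $h$.

The coordinates form four blocks. Values, and hence $Q$, add over the blocks. Fix $z$ and an ordered pair of indices $(t,h),(t',h')$. Let $\tau=|t-t'|$, and call the pair *terminal* if exactly one of $t,t'$ equals $T$.

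We use one observation twice. Suppose that a block has zero values, and that its gradients and steps have norm at most $C\varepsilon/\sqrt T$. Directly from the definition of $Q$,

$$Q(t,h;t',h')\ge Q(t,h;t,h')-C\varepsilon^2\tau^2/T. \tag{11}$$

We also use the Gilbert–Varshamov bound: $\{\pm1\}^p$ contains at least $e^{p/8}$ vectors with pairwise Hamming distance at least $p/4$.

**Clock.** This block has one coordinate. Let $m=\min\{G,1\}/4$. The gradient is $m_t=m(2-t/T)$ for $t<T$, and $m_T=m_{T-1}-Lm/8$. At each step $j<T$, the position decreases by some $p_j\ge m/2$. We let the value decrease by $p_j(m_j+m_{j+1})/2$. Then

$$Q_{\rm clock}=\sum_{j=\min(t,t')}^{\max(t,t')-1}p_j\Big|m_t-\frac{m_j+m_{j+1}}2\Big|-\frac{(m_t-m_{t'})^2}{2L}.$$

If $t,t'<T$, this is at least $\frac{m^2\tau^2}{4T}-\frac{m^2\tau^2}{2LT^2}$. For a terminal pair it is at least

$$\frac{m^2(\tau-1)^2}{4T}+\frac{Lm^2}{32}-\frac{m^2(\tau-1)^2}{LT^2}-\frac{Lm^2}{64}.$$

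Since $T$ is large, in all cases

$$Q_{\rm clock}\ge c\tau^2/T+c\,\mathbb 1\{\text{terminal}\}. \tag{12}$$

**Memory.** This block has position $y\in\mathbb R^D$. We prescribe the values and gradients of $\frac\mu2\|y\|^2-\varepsilon y^z$, where $\mu=1/(8T)$. The empirical gradient is $\mu y_t-\varepsilon h/n$. By induction, $0\le y_t^j\le(t-1)\varepsilon h^j/n$, and each coordinate of the empirical gradient has magnitude at most $\varepsilon$.

Fix a coordinate $j$ and put $\Delta=\varepsilon(h^j-h'^j)/n$. We claim that each increment of $y^j(h)-y^j(h')$ is within $|\Delta|/2$ of $\Delta$. If this has held so far, every difference of empirical gradients so far is within $3|\Delta|/16$ of $-\Delta$. Linearizing $\Psi$ at zero adds an error of at most $C\varepsilon|\Delta|$, which proves the claim for small $\varepsilon$. Hence

$$\|y_t(h)-y_t(h')\|\ge\frac{\varepsilon(t-1)\|h-h'\|}{2n}.$$

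In this block $Q=\frac\mu2(1-\mu/L)\|y_{t'}(h')-y_t(h)\|^2$, and steps have norm at most $\varepsilon$. Therefore

$$Q_{\rm mem}\ge\frac{c\varepsilon^2(t-1)^2\|h-h'\|^2}{Tn^2}-\frac{\varepsilon^2\tau^2}T. \tag{13}$$

**Amplifiers.** Assign codewords $\chi\in\{\pm1\}^K$ to the $2^k$ messages so that distinct codewords satisfy $\|\chi-\chi'\|^2\ge K$. Use $K$ copies of the amplifier. In copy $j$, replace $q_t$ by $\chi^jq_t$, where $\chi$ encodes $J(h)$. A sign change swaps the two coordinates of each pair. It therefore replaces $\zeta_t$ by $-\zeta_t$ and leaves $X_t$ unchanged.

The block splits orthogonally into two parts. The pump part has position $\sqrt{2K}X_t$ and gradient $\sqrt{2K}P_t$. Give it value increments $2K\langle P_t,X_{t+1}-X_t\rangle$. Its contribution to $Q$ is then a sum of $\tau$ terms $\pm2K\langle P_j-P_t,X_{j+1}-X_j\rangle$, minus $K\|P_{t'}-P_t\|^2/L$. By Lemma 6,

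$$Q_{\rm pump}\ge-CK\omega^3\tau^2=-o(1)\,\tau^2/T. \tag{14}$$

The signal part has position $\sqrt2\,\chi\otimes\zeta_t$, gradient $\sqrt2\,\chi\otimes q_t$ and value zero. By Lemma 6 it satisfies (11). Since $\|\chi\|=\|\chi'\|$, at equal times

$$Q_{\rm sig}(t,h;t,h')=\|\chi-\chi'\|^2\big(\langle q_t,\zeta_t\rangle-|q_t|^2/L\big).$$

This vanishes if $t=1$ or $J(h)=J(h')$. At $t=2$ it is at least $-C\varepsilon^2n^{-6}$. For $t\ge3$ it is at least $\|\chi-\chi'\|^2\omega^2|\zeta_t|^2$, by the choice of $A$. Put $N=\lfloor\omega^{-2}\rfloor$. Then (9) gives

$$Q_{\rm sig}(t,h;t,h')\ge c\varepsilon^2/T\qquad\text{if }t\ge T-N\text{ and }J(h)\ne J(h'). \tag{15}$$

**Readout.** Assign to each $Y\subseteq[D]$ a unit vector $u_Y$, with pairwise distances at least one. Use either normalized codewords of length $8D$, or the standard basis of $\mathbb R^{2^D}$. The block also contains the extra coordinate $0$, with unit vector $\mathbf e_0$.

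Let $\alpha=\varepsilon^2s/\sqrt{NT}$. Before time $T$ the value is zero. The gradient is zero for $t<T-N$, and is $-\alpha u_{Y(h)}$ for $T-N\le t<T$. All nonzero entries of the vectors $u_Y$ have the same magnitude. The position is therefore $\vartheta_tu_{Y(h)}$, where $\vartheta_t$ does not depend on $h$ and $N\alpha/2\le\vartheta_T\le N\alpha$.

For $t,t'<T$, inequality (11) applies, and

$$Q_{\rm read}(t,h;t,h')\ge-\frac{C\varepsilon^4s^2}T\,\mathbb 1\{t\ge T-N,\ Y(h)\ne Y(h')\}. \tag{16}$$

At time $T$, put $\kappa=L\vartheta_T/4$ and prescribe

$$\text{gradient }\ \kappa\big(u_{Y(h)}+\mathbb 1\{z\in Y(h)\}\,\mathbf e_0\big),\qquad\text{value }\ -\frac{\kappa^2}L\,\mathbb 1\{z\in Y(h)\}.$$

If $t=t'=T$, then $Q_{\rm read}=0$ when the two sets agree. Otherwise,

$$Q_{\rm read}\ge\frac{3\kappa^2}{2L}\big(\|u_{Y(h)}-u_{Y(h')}\|^2-1\big)\ge0.$$

For a terminal pair $Q_{\rm read}\ge-C\varepsilon^2$, since all positions, gradients and values of the block are $O(\varepsilon^2)$.

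**Summing the blocks.** Choose $\varepsilon$ small and then $n$ large. Every negative term is covered, as follows.

- The clock (12) covers all negative multiples of $\tau^2/T$, and the readout term of a terminal pair.
- At $t=2$ and $h\ne h'$, the positive term of (13) is at least $c\varepsilon^2n^{-3}$. This covers the signal term.
- Suppose the indicator in (16) is one. Then $t-1\ge T/2$. By (2), either (15) or (13) supplies $c\varepsilon^2s^2/T$, which covers (16).

Thus $Q\ge0$ for all pairs, and Lemma 5 defines $\ell(\cdot,z)$. By induction on $t$, RMSprop visits the prescribed points.

The prescribed gradients have norm at most $2m+C\varepsilon+CK\omega\le G$. When the $u_Y$ are basis vectors, the same estimate holds in $\ell_1$. By Lemma 5, these bounds hold everywhere. The dimension is $2+D+4K$, plus either $8D$ or $2^D$. Finally,

$$\kappa\ge\frac{L\varepsilon^2s}{8}\sqrt{\frac NT}\ge \frac{cs}{\sqrt{\ln n}}.\qquad∎$$

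### B.4 Proof of Theorem 1 and Corollary 1

If $n$ is bounded or $K<16$, the claimed bound is $O(n^{-1/2})$. In that case take $\ell(w,z)=c\ln(1+e^{zw})$, with $z$ uniform on $\{\pm1\}$. Its expected error at $w_1=0$ is $\Omega(n^{-1/2})$, and centered noise cannot decrease this expectation. From now on, assume that Lemma 1 applies, and let $\mathcal P$ be uniform on $[D]$.

**The first term.** Take $D=k$, $s=1$ and $Y(h)=\{j:h^j>n/k\}$, and let $J(h)$ encode $Y(h)$. Coordinate $0$ of $\hat g_T-g_T$ equals

$$\frac\kappa{2n}\sum_j|h^j-n/k|.$$

Each $h^j$ is binomial, with variance $v\ge n/(2k)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|h^j-n/k|\ge\sqrt{v/5}$. Hence

$$\mathbb E\|\hat g_T-g_T\|\ge c\kappa\sqrt{k/n}\ge\frac{cT^{1/4}}{\sqrt n\,\ln^{3/2}n}.$$

**The second term.** Take $D=2n$, and let $Y(h)$ be the support of $h$. Put $p=1+\lfloor k/\log_2(4n+1)\rfloor$, and join two distinct histograms if $\|h-h'\|^2<p$. Their difference is then an integer vector of $\ell_1$ norm at most $p-1$. Each closed neighborhood in this graph therefore has at most $(4n+1)^{p-1}\le2^k$ elements.

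Let $J$ be a greedy proper coloring with $2^k$ colors. Then (2) holds with $s=\min\{1,T\sqrt p/n\}$. The set $Y(h)$ has empirical mass one and population mass at most $1/2$. For every sample,

$$\|\hat g_T-g_T\|\ge\frac\kappa2\ge\frac{c\min\{1,T^{5/4}/n\}}{\ln^2n}.$$

Choosing the instance with the larger bound proves Theorem 1 for $\sigma=0$.

**Positive noise.** Let $d_0$ be the dimension of that instance. The noisy run is a companion run with $e_t=b_t$ and no shifts. For $t<T$, choose $r_t=\hat g_t$ on the clock and memory coordinates, and $r_t=0$ elsewhere. Then (7) holds with $a=C\omega$, and $\sum_{t<T}\|r_t-r_{t-1}\|_\infty\le C$.

Since $Ta^2\le C\ln n$, Lemma 4 and (5) give $E_t\le n^C\max_u\|b_u\|^2$ for all $t\le T$, by induction, provided the right side is small enough. Hence there is a constant $C_2\ge2$ such that the event $\max_t\|b_t\|\le n^{-C_2}$ forces $w_T$ to lie within $n^{-2}$ of its noise-free value. On this event, the gradient error at time $T$ changes by at most $2n^{-2}$.

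Put $\sigma_0=n^{-C_2}/(2\sqrt{nd_0})$. Append $d_1=\lceil\sigma_0^{-2}\rceil$ coordinates on which the loss does not depend. They do not affect the original coordinates.

- If $\sigma\le\sigma_0$, Markov's inequality shows that the event above, taken on the original coordinates, has probability at least $1/2$. It is independent of the sample, so the lower bound survives up to a constant.
- If $\sigma>\sigma_0$, the noise on the appended coordinates has expected norm at least $\sigma\sqrt{d_1}\ge1$.

This proves Theorem 1.

**The corollary.** Use the second instance, without noise. For the stated $T$ and large $n$, we have $s=1$. By construction, $\ell(w_T,z)$ is a quantity independent of $z$, minus

$$\psi(z)=\varepsilon y_T^z+\frac{\kappa^2}L\,\mathbb 1\{z\in Y(h)\}.$$

The function $\psi$ is nonnegative and vanishes outside the sample. Every sampled point has empirical mass at least twice its population mass. Therefore

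$$f(w_T)-\hat f(w_T)\ge\frac1{2n}\sum_j\psi(z_j)\ge\frac{\kappa^2}{2L}\ge \frac c{\ln n}.\qquad∎$$

## C UPPER BOUND ANALYSIS

### C.1 Proof of Lemma 3

An observer knows $\ell$, $\mathcal P$ and the samples outside $I$. It also has a sequence of independent lists, each containing $n$ independent standard Gaussian vectors in $\mathbb R^d$. It performs a companion run, guided by advice from someone who knows the whole sample.

The observer maintains a distribution $\Pi$ on the data space, initially $\mathcal P$, and uses

$$g_t'=\frac1n\Big(\sum_{i\notin I}\nabla\ell(w_t',z_i)+j\,\mathbb E_{z\sim\Pi}\nabla\ell(w_t',z)\Big).$$

In particular, $\|g_t'\|\le G$. The advice consists of updates to $\Pi$ and of shifts.

**Updates.** Let $\alpha=G\sqrt{640\ln n/j}$ and $\lambda=\alpha/(80G^2)$. Before step $t$, put

$$X(z)=\nabla\ell(w_t',z)-\mathbb E_\Pi\nabla\ell(w_t',\cdot),\qquad\bar X=\frac1j\sum_{i\in I}X(z_i).$$

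While $\|\bar X\|>\alpha$, the advice names a vector $u$ in the next unused list such that

$$\langle u,\bar X\rangle\ge\|\bar X\|,\qquad\ln\mathbb E_\Pi e^{\lambda\langle u,X\rangle}\le40\lambda^2G^2. \tag{17}$$

The observer multiplies the density of $\Pi$ by $e^{\lambda\langle u,X\rangle}$ and normalizes. Then $X$ and $\bar X$ are recomputed.

A fresh Gaussian vector satisfies the first condition in (17) with probability greater than $0.15$. By Jensen's inequality and $\|X\|\le2G$, the logarithm in the second condition is nonnegative and has mean at most $2\lambda^2G^2$. That condition therefore fails with probability at most $0.05$. A fresh list thus contains a suitable vector except with probability $0.9^n$.

Each update increases $\sum_{i\in I}\ln\frac{d\Pi}{d\mathcal P}(z_i)$ by at least

$$j(\lambda\alpha-40\lambda^2G^2)=4\ln n. \tag{18}$$

When the step is taken, $\|e_t\|\le\epsilon:=j\alpha/n$. Note that $T\epsilon=\sqrt{640}\,G\rho_j$.

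**Shifts.** Put $a=T^{-1/2}$, $V=\sqrt T\ln^2n$ and $\varrho=T\epsilon/\sqrt V$. Call coordinate $i$ *visible* at time $t$ if $|g_u'^{\,i}|>a$ for some $u\le t$. The observer knows the visible coordinates, and there are at most $G^2T^2$ of them.

As references, use the sequence from Lemma 2 on visible coordinates, and zero elsewhere. These references satisfy (7). Their total variation is still at most $CV$, because the jump when a coordinate becomes visible is at most the variation it has skipped.

After step $t$, the advice shifts every visible coordinate until $|\xi_{t+1}^i|\le\varrho$. References change only on visible coordinates, so the last terms in Lemma 4 sum to at most $C\varrho^2V$. By (5), the product of the growth factors in that lemma is bounded. For small enough $c_1$, induction therefore gives

$$E_{t+1}+\varrho^2\sum_{u\le t}N_u\le C(T\epsilon)^2$$

after every completed step. The observer thus stays within $C\rho_j$ of the true run and receives at most $CV$ shifts.

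**Counting.** A shift is specified by its time, its sign and its rank among the visible coordinates. There are therefore at most $n^{C_3V}$ possible sequences of shifts. An update is specified by its time and its index in a list, which gives at most $n^2$ choices. Let $U=\lceil C_3V\rceil+3$.

Condition on the lists and on the samples outside $I$. Every fixed, valid advice transcript determines a distribution $\Pi$, and for that distribution $\prod_{i\in I}\frac{d\Pi}{d\mathcal P}(z_i)$ has mean one. If the actual run reaches its $U$-th update, then by (18) this product is at least $n^{4U}$ for one of at most $n^{C_3V+2U}$ transcripts. By Markov's inequality and a union bound, this has probability at most $n^{C_3V-2U}\le n^{-5}$.

The probability that one of the first $U$ lists is used and contains no suitable vector is at most $U\cdot0.9^n\le n^{-5}$.

Let $\mathcal N_I$ contain all iterates produced by valid transcripts with at most $CV$ shifts and fewer than $U$ updates. This set does not depend on the samples in $I$, and $\ln|\mathcal N_I|\le CV\ln n$. Outside the two failure events, it contains the observer's whole run. ∎

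### C.2 Proof of Theorem 2

If $n$ is bounded or $\rho_1>c_1$, the claim follows from $\mathrm{err}_T\le2G$. Otherwise, let $j_0\le n$ be the largest integer with $\rho_{j_0}\le c_1$. Then

$$j_0^{-1/2}\le C\big(n^{-1/2}+T\sqrt{\ln n}/n\big).$$

Split $[n]$ recursively into nearly equal halves, down to singletons. A child has at least one third of the elements of its parent. Call the maximal blocks of size at most $j_0$ *roots*, and discard their proper ancestors. Each root has size at least $j_0/3$, there are at most $2n$ blocks, and each index belongs to $O(\ln n)$ of them. Apply Lemma 3 to every block.

Let $\phi_i(w)=\nabla\ell(w,z_i)-\nabla f(w)$. This function is centered, bounded by $2G$, and $1$-Lipschitz. For $j$ independent centered vectors of norm at most $b$, the bounded-differences inequality gives

$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|>b\sqrt j\,(1+\sqrt{2x})\Big\}\le e^{-x}.$$

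If $I^+$ is the parent of $I$, then the pair $(\mathcal N_I,\mathcal N_{I^+})$ is independent of the samples in $I$. Take $x=2B+5\ln n$ and use a union bound. With probability at least $1-1/n$, the conclusion of Lemma 3 holds for all blocks, and so do the following two statements.

- For every root $I$ and every $w\in\mathcal N_I$,
$$\Big\|\sum_{i\in I}\phi_i(w)\Big\|\le C\sqrt{|I|B}.$$
- For every other block $I$ and all $w\in\mathcal N_I$ and $w'\in\mathcal N_{I^+}$,
$$\Big\|\sum_{i\in I}\big(\phi_i(w)-\phi_i(w')\big)\Big\|\le C\sqrt{|I|B}\,\|w-w'\|.$$

Fix $t\le T$, and for each block choose $w^I\in\mathcal N_I$ within $C\rho_{|I|}$ of $w_t$. Then $\|w^I-w^{I^+}\|\le C\rho_{|I|}$. Telescope $\phi_i(w_t)$ along the blocks that contain $i$, and sum over $i$. This gives

$$
\begin{aligned}
n\|\hat g_t-g_t\|&\le C\sum_{I\text{ root}}\sqrt{|I|B}+C\sum_{I\text{ not a root}}\sqrt{|I|B}\,\rho_{|I|}+Cn\rho_1\\
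&\le Cn\sqrt{B/j_0}+CT\sqrt B\,\ln^{3/2}n.
\end{aligned}
$$

Consequently,

$$\mathrm{err}_T\le C\sqrt B\Big(\frac1{\sqrt n}+\frac{T\ln^{3/2}n}n\Big). \tag{19}$$

Substituting $B=C\sqrt T\ln^3n$, and using $\mathrm{err}_T\le2G$, proves the bound for RMSprop.

For gradient descent, the map $w\mapsto w-\nabla\hat f(w)$ is nonexpansive by (4). An observer who takes gradient steps therefore stays within $T\epsilon$ of the true run without any shifts. The proof of Lemma 3 then applies with $U=3$ and $B=C\ln n$, and (19) gives the second bound. ∎
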